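\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\rt}{\rho^{\theta}}
\newcommand{\Idyn}{\mathcal{I}_{\mathrm{dyn}}}

\title{The thermodynamic loss controls the error through shocks\\ for systems of conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Thermodynamically informed neural networks (THINNs) approximate the solution of a PDE by minimizing a large deviations rate function. We prove that this loss bounds the error, uniformly in the viscosity, for every one-dimensional strictly hyperbolic system with a strictly convex entropy and identity viscosity matrix. If the initial datum and the model have small total variation, then the local $L^1$ error is at most a constant times the square root of the rate function. Nothing is assumed about the number, position or interaction of shocks, and genuine nonlinearity is not needed. The exponent and the scaling of the loss in the viscosity are optimal. Small total variation of the model cannot be weakened to small amplitude: for a $3\times3$ system, we construct models of arbitrarily small amplitude whose rate function tends to zero and which converge to the wrong weak solution.
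\end{abstract}

\tableofcontents

\section{Introduction}

A physics-informed neural network \cite{raissi} is trained by making a residual small, and its output can be trusted only if a small loss implies a small error. Castro and Gess \cite{CG} proposed to take as loss the large deviations rate function of the fluctuating system behind the PDE, and called the resulting method THINNs. Their experiments show a clear gain for Burgers' equation with viscosity $\nu=10^{-5}$. Their a posteriori estimate for this equation carries a factor $e^{cT/\nu}$, and so gives no information in that regime.

We ask how far the underlying principle reaches: does the rate function measure the error in the presence of shocks? We consider the system of $n$ conservation laws
\begin{align}\label{eq:pde}
\partial_t\rho+\partial_xf(\rho)=\nu\partial_{xx}\rho,\qquad \rho(0)=\rho_0,\qquad x\in\R,
\end{align}
with a strictly convex entropy $\eta$. With the mobility $\Phi=(D^2\eta)^{-1}$ and the relative entropy $\ca H$, the THINN loss of a model $\rt$ is
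\begin{align}\label{eq:loss-intro}
\ca I_\nu(\rt)=\ca H(\rt(0)|\rho_0)+\frac1\nu\int_0^T\big\|\partial_t\rt+\partial_xf(\rt)-\nu\partial_{xx}\rt\big\|^2_{\dot H^{-1}_{\Phi(\rt)}}dt.
\end{align}
For $n=1$ every convex function is an entropy, and the error can be tested against a smoothed sign function in the manner of Kruzhkov and Kuznetsov \cite{Kru,Kuz}. For systems, neither of the two standard tools applies. The relative entropy method accepts residuals in $H^{-1}$, but its Gronwall factor is $e^{cT/\nu}$ at a shock. The $L^1$ theory of Bianchini and Bressan \cite{BB} is uniform in $\nu$, but it requires residuals in $L^1$.

Our main result is that, for every strictly hyperbolic system with such an entropy and every bounded interval $J$,
\begin{align}\label{eq:main-intro}
\sup_{t\le T}\|\rt(t)-\rho(t)\|_{L^1(J)}^2\le C\big(|J|+T+\sqrt{\nu T}\big)\,\ca I_\nu(\rt),
\end{align}
provided that $\rho_0$ and the profiles $\rt(t)$ have small total variation. The constant and the smallness threshold depend only on the system. The condition on $\rt$ can be checked on the trained network. The result covers, for example, the full Euler equations of gas dynamics with artificial viscosity.

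Section~\ref{sec:loss} sets up the loss, and Section~\ref{sec:analysis} proves \eqref{eq:main-intro} together with a bound in relative entropy. The idea is to compare the model with an exact solution that is chosen anew at each time. Its initial value minimizes the relative entropy to the model plus the error, in a given observable, that it would produce at time $T$. The Euler--Lagrange equation identifies the difference between model and minimizer with a solution of the adjoint equation, multiplied by the mobility. An $L^\infty$ bound on the adjoint removes the need for Gronwall's lemma. A $BV$ bound on the adjoint keeps the minimizer in the class where the system is well posed.

Section~\ref{sec:opt} shows that the statement is sharp. In particular, the rate function alone does not control the error for systems. A thin layer that traps a sound wave can sustain an inadmissible discontinuity at a cost $O(\sqrt\nu)$. Such a layer can have arbitrarily small amplitude, and it is the total variation that detects it.

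\subsection{Review of the literature}

\subsubsection*{Rate functions as measures of error}
Inequalities that bound a relative entropy by a rate function are studied in \cite{HPST}, and are used as a posteriori estimates in \cite{CG}. For a single conservation law, Bellettini, Bertini, Mariani and Novaga \cite{BBMN} identified the scaling $\nu^{-1}$ in \eqref{eq:loss-intro}. They proved that limits of paths of vanishing cost are entropy solutions. Lamy and Otto \cite{LO} obtained a quantitative inviscid counterpart for Burgers' equation. Theorem~\ref{thm:main} extends the selection principle of \cite{BBMN} to systems, with the optimal rate. Theorem~\ref{thm:counter} shows that the extension fails if the total variation is not restricted.

\subsubsection*{A posteriori estimates with shocks}
Neural methods built on entropy inequalities are developed in \cite{DMM,ChG,CLL}; the error bounds of \cite{DMM,CLL} are for scalar laws. For systems, estimators based on the relative entropy of Dafermos and DiPerna \cite{Daf,DiP}, such as \cite{DGKP,GKK}, have constants that depend on a Lipschitz norm and degenerate at shocks as $\nu\to0$. Johnson and Szepessy \cite{JS} used a linearized dual problem, whose stability they obtained under assumptions on the wave structure. The closest result in scope is that of Bressan, Chiri and Shen \cite{BCS} for inviscid systems. It also checks the total variation of the approximation a posteriori. In addition it requires the large shocks to be traced and the oscillation elsewhere to be measured. Estimate \eqref{eq:main-intro} needs no information of this kind.

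\subsubsection*{Origin of the tools}
We use the results of \cite{BB} recalled in the Appendix. Passing to primitives and diagonalizing is classical in the stability theory of viscous shocks \cite{Goodman}, and our moving frame comes from an exponential dichotomy \cite{Coppel}. The minimization is an inf-convolution \cite{LL}, used as in the extremal shift method of differential games \cite{KS}. The shifted fronts of \cite{CKV} are another way of letting a comparison solution follow a competitor in relative entropy. The counterexample uses the trapping mechanism of von Neumann and Wigner \cite{vNW}. Time-periodic sound waves over non-constant entropy profiles are studied in \cite{TY}.

\section{The THINN loss for systems}\label{sec:loss}

Let $f$ and $\eta$ be smooth on a closed ball $\ca B\subset\R^n$ with center $u^*$, and write $A=Df$ and $M=D^2\eta$. We assume the following on $\ca B$.
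\begin{enumerate}
\item[(H1)] $A$ has real eigenvalues $\lambda_1<\dots<\lambda_n$.
\item[(H2)] $M$ is positive definite and $MA$ is symmetric, that is, $\eta$ is a strictly convex entropy.
\end{enumerate}
We denote by $r_k$ unit right eigenvectors and by $l_k$ the dual row vectors. A star means evaluation at $u^*$. Constants $c,C>0$ depend only on $f$, $\eta$ and $\ca B$, unless stated otherwise. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the norm of $L^p(\R)$ and the product of $L^2(\R)$, and define the convex sets
\[
\ca D_\delta=\big\{u\in BV(\R;\R^n):\ |u(-\infty)-u^*|+\TV(u)\le\delta\big\}.
\]
For small $\delta$, equation \eqref{eq:pde} has a global solution $S_t\rho_0$ for each $\rho_0\in\ca D_\delta$. Moreover $S_t\ca D_\delta\subset\ca D_{L\delta}$ with $L\geq1$ independent of $t$ and $\nu$; see Theorem~\ref{thm:BB}.

The viscous term is the gradient flow $\nu\partial_x(\Phi(\rho)\partial_x\nabla\eta(\rho))$ with $\Phi=M^{-1}$. The relative entropy is
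\[
\ca H(u|v)=\int_\R\big(\eta(u)-\eta(v)-\nabla\eta(v)\cdot(u-v)\big)dx,
\]
and it satisfies $c\|u-v\|_2^2\le\ca H(u|v)\le C\|u-v\|_2^2$.

\begin{definition}
A \emph{model} for the datum $\rho_0$ is a function $\rt\colon[0,T]\times\R\to\ca B$ with $\rt-\rho_0\in C([0,T];L^2)$ that solves the skeleton equation
\begin{align}\label{eq:skeleton}
\partial_t\rt+\partial_xf(\rt)-\nu\partial_{xx}\rt=-\partial_x\big(\Phi(\rt)^{1/2}g\big)
\end{align}
in distributions for some $g\in L^2((0,T)\times\R)$. This $g$ is unique, and we set
\[
\ca I_0(\rt)=\ca H(\rt(0)|\rho_0),\qquad \Idyn(\rt)=\int_0^T\|g\|_2^2\,dt,\qquad \ca I_\nu=\ca I_0+\nu^{-1}\Idyn.
\]
\end{definition}

Up to a factor $1/4$ in its second term, $\ca I_\nu$ is the rate function of macroscopic fluctuation theory \cite{MFT}. No probabilistic statement is used below. For $n=1$, $f(\rho)=\rho(1-\rho)$ and the mixing entropy, one has $\Phi=\rho(1-\rho)$. Then $\ca I_0$ and $\Idyn$ are the functionals of \cite{CG}, posed on the line.

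\begin{remark}
As in \cite{CG}, the loss is explicit when the network represents a primitive. Let $\rho_0$ be constant near $\pm\infty$, and let $\hat\rho(x)$ be a smooth profile that agrees with it there. Let $w^\theta$ be a network multiplied by a cut-off in $x$. For $\rt=\hat\rho-t\,\partial_xf(\hat\rho)-\partial_xw^\theta$, equation \eqref{eq:skeleton} holds with the compactly supported current
\[
\Phi(\rt)^{1/2}g=\partial_tw^\theta+f(\hat\rho)-f(\rt)+\nu\partial_x\rt .
\]
Evaluating $\ca I_\nu$ therefore involves no inner optimization.
\end{remark}

\section{A posteriori analysis}\label{sec:analysis}

Throughout, $\ell(t)=t+\sqrt{\nu t}$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). There exist $\delta_*>0$ and $C$ with the following property. Let $\nu,T>0$, let $\rho_0\in\ca D_{\delta_*}$, and let $\rt$ be a model with $\rt(t)\in\ca D_{\delta_*}$ for all $t\in[0,T]$. Let $\rho$ solve \eqref{eq:pde} and put $\xi=\rt-\rho$. Then for all $t\in[0,T]$ and $\alpha>0$,
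\begin{align}\label{eq:huber}
\int_\R\min\big\{|\xi(t)|^2,\alpha|\xi(t)|\big\}dx\le C\big(\ca I_\nu(\rt)+\alpha^2\ell(t)\big).
\end{align}
In particular, for every bounded interval $J$,
\begin{align}
\|\rt(t)-\rho(t)\|_{L^1(J)}&\le C\sqrt{(|J|+\ell(t))\,\ca I_\nu(\rt)},\label{eq:L1}\\
\ca H(\rt(t)|\rho(t))&\le C\Big(\ca I_\nu(\rt)+\sqrt{\ell(t)\,\ca I_\nu(\rt)}\Big).\label{eq:ent}
\end{align}
\end{theorem}

The proof occupies the next three subsections. We use two radii $\delta_*<\delta_0$. The radius $\delta_0$ is fixed first, so small that $2L\delta_0\le1$ and that Theorem~\ref{thm:BB} and Lemmas~\ref{lem:primitive} and~\ref{lem:entropy} apply. Subscripts $t$ and $x$ denote derivatives.

\subsection{The linearized and adjoint equations}

The linearization of \eqref{eq:pde} around a solution $v$ is
\begin{align}\label{eq:lin}
h_t+(A(v)h)_x=\nu h_{xx}.
\end{align}
It is stable in $L^1$ by \cite{BB}. We also need stability of the primitive of $h$ in $L^\infty$.

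\begin{lemma}\label{lem:primitive}
Let $\delta_0$ be small enough, $v_0\in\ca D_{\delta_0}$ and $v(t)=S_tv_0$. Let $Z$ solve
\[
Z_t+A(v)Z_x=\nu Z_{xx},\qquad Z(0)\in C_c^\infty(\R;\R^n).
\]
Then $\|Z(t)\|_\infty\le C\|Z(0)\|_\infty$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $n=1$ this is the maximum principle, so let $n\ge2$. Rescaling $t$ and $x$ by $\nu$, we may take $\nu=1$. Constants in this proof do not depend on $\delta_0$. We have $|v-u^*|\le L\delta_0$, and $Z$ and $Z_x$ are bounded on bounded time intervals.

\emph{Step 1: the initial layer.} The Green kernel $G^*$ of $\partial_t+A^*\partial_x-\partial_{xx}$ satisfies $\|G^*(t)\|_1\le C$ and $\|G^*_x(t)\|_1\le Ct^{-1/2}$. Apply Duhamel's formula with the source $(A^*-A(v))Z_x$, and put $\Lambda_0=\sup_{t\le t_0}\sqrt t\,\|Z_x(t)\|_\infty$. This gives
\[
\Lambda_0+\sup_{t\le t_0}\|Z(t)\|_\infty\le C\|Z(0)\|_\infty+C\delta_0\sqrt{t_0}\,\Lambda_0 .
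\]
The last term is absorbed for $t_0=c\delta_0^{-2}$. A bounded number of repetitions reaches the time $\hat t\le C\delta_0^{-2}$ of Theorem~\ref{thm:BB}(iii), so the claim holds on $[0,\hat t\,]$.

From now on $t\ge\hat t$, and we use the decomposition $v_x=\sum_ka_k\tilde r_k$ from that theorem. Fix a family $j$. Since $(A-\lambda_j)r_j=0$ and $|\tilde r_j-r_j(v)|\le C|v_x|$,
\begin{align}\label{eq:transv}
|(A(v)-\lambda_j(v))v_x|\le C\Big(\sum_{k\ne j}|a_k|+|v_x|^2\Big).
\end{align}
Let $8\gamma$ be the smallest gap between the $\lambda_k^*$, and put $K_i(x)=e^{-i\gamma|x|}$ for $i=1,2,4$. Then $K_2*K_4\le CK_2$ and $K_2*K_2\le CK_1$. With convolutions in $x$, set
\[
E=K_1*|v_x|^2,\qquad \Sigma=\sum_{k\ne j}K_1*|a_k|.
\]

\emph{Step 2: a moving frame.} Let $X$ be the space of row vectors $q$ with $qr_j^*=0$. For each $t$ we look for $p=l_j^*+q$, with $q(t,x)\in X$, such that
\begin{align}\label{eq:frame}
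2p_x=N(p,v):=p\,(\mu-A(v)),\qquad \mu:=pA(v)r_j^* .
\end{align}
Because $pr_j^*=1$, the function $N$ takes values in $X$, and
\[
N(l_j^*+q,v)=q(\lambda_j^*-A^*)+N_1(q,v),\qquad |N_1|+|D_qN_1|\le C\delta_0\quad\text{for }|q|\le1 .
\]
On $X$, the map $q\mapsto q(\lambda_j^*-A^*)$ has the nonzero eigenvalues $\lambda_j^*-\lambda_k^*$, $k\neq j$. Hence, for bounded $b$, the equation $2q_x=q(\lambda_j^*-A^*)+b$ has a unique bounded solution $\Gamma*b$, where $|\Gamma|\le CK_4$.

The map $q\mapsto\Gamma*N_1(q,v)$ is thus a contraction of the unit ball of $C_b(\R;X)$. Its fixed point solves \eqref{eq:frame}, and
\begin{align}\label{eq:p-close}
|p-l_j^*|+|\mu-\lambda_j^*|\le C\delta_0 .
\end{align}
The fixed point depends smoothly on $v(t)\in C_b$ and commutes with translations. So $p$ is smooth in $(t,x)$, with bounded derivatives on bounded time intervals.

We shall use twice that, for bounded $X$-valued functions $y$ and $b$,
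\begin{align}\label{eq:dich}
2y_x=D_pN(p,v)\,y+b\quad\Longrightarrow\quad |y|\le CK_2*|b| .
\end{align}
Indeed, $|y|\le CK_4*(|b|+\delta_0|y|)$. Convolving with $K_2$ and absorbing gives $K_2*|y|\le CK_2*|b|$. Inserting this in the previous bound gives \eqref{eq:dich}.

Differentiate \eqref{eq:frame} in $x$ and apply \eqref{eq:dich} to bound $p_x$. Multiplying \eqref{eq:frame} by $r_j(v)$ gives $2p_xr_j(v)=(\mu-\lambda_j(v))\,pr_j(v)$, where $pr_j(v)=1+O(\delta_0)$. Together with the Cauchy--Schwarz inequality, these facts yield
\begin{align}\label{eq:px}
|p_x|+|\mu-\lambda_j(v)|\le CK_2*|v_x|\le C\big(K_2*|v_x|^2\big)^{1/2}.
\end{align}

\emph{Step 3: a scalar equation.} Let $\ca P=\partial_t+\mu\partial_x-\partial_{xx}$ and $m=\ca Pp$. Equation \eqref{eq:frame} was chosen to cancel every term that contains $Z_x$:
\begin{align}\label{eq:scalar}
\ca P(pZ)=mZ+\big(p(\mu-A(v))-2p_x\big)Z_x=mZ .
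\end{align}
To estimate $m$, apply $\ca P$ to \eqref{eq:frame}. We have $\partial_x\ca P=\ca P\partial_x+\mu_x\partial_x$ and $\ca Pv=(\mu-A(v))v_x$, so the chain rule gives
\[
2m_x=D_pN\,m+D_vN\,(\mu-A(v))v_x-D^2N\big[(p_x,v_x),(p_x,v_x)\big]+2\mu_xp_x .
\]
Here $|\mu_x|\le C(|p_x|+|v_x|)$. By \eqref{eq:transv} and \eqref{eq:px}, the last three terms are bounded by
\[
C\Big(\sum_{k\ne j}|a_k|+|v_x|^2+K_2*|v_x|^2\Big).
\]
Since $m$ is bounded and $X$-valued, \eqref{eq:dich} yields
\begin{align}\label{eq:m}
|m|\le C(\Sigma+E).
\end{align}

\emph{Step 4: a small barrier.} Let $\Theta=K_1*|v-u^*|^2$. Omitting the time variable,
\[
\ca P\Theta(x)=-2E(x)+2\int K_1(x-y)\,(v(y)-u^*)\cdot\big(\mu(x)-A(v(y))\big)v_x(y)\,dy .
\]
We split
\[
\mu(x)-A(v(y))=\big[\mu(x)-\lambda_j(v(x))\big]+\big[\lambda_j(v(x))-\lambda_j(v(y))\big]+\big[\lambda_j(v(y))-A(v(y))\big].
\]
The first bracket contributes at most $C\delta_0E$, by \eqref{eq:px}. The third contributes at most $C\delta_0(\Sigma+E)$, by \eqref{eq:transv}. For the second, put $d(y)=e^{-\gamma y/2}|v_x(x+y)|$. Young's convolution inequality gives
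\[
\int_0^\infty e^{-\gamma y}|v_x(x+y)|\,|v(x+y)-v(x)|\,dy\le\iint_{0<y'<y}e^{-\gamma(y-y')/2}d(y)d(y')\,dy'dy\le\frac2\gamma E(x).
\]
The other half-line is treated in the same way. Therefore
\begin{align}\label{eq:Theta}
\ca P\Theta\le-2E+C\delta_0(\Sigma+E).
\end{align}

Next let $Q_k=\int_{-\infty}^xK_1*|a_k|$ for $k>j$, and $Q_k=\int_x^\infty K_1*|a_k|$ for $k<j$. By \eqref{eq:components} and Kato's inequality,
\[
|a_k|_t+(\tilde\lambda_k|a_k|)_x-|a_k|_{xx}\le|\psi_k| .
\]
Convolving with $K_1$ and integrating, we obtain
\begin{align*}
\ca PQ_k(x)&\le\operatorname{sign}(k-j)\int K_1(x-y)\big(\mu(x)-\tilde\lambda_k(y)\big)|a_k(y)|\,dy+C\|\psi_k(t)\|_1\\
&\le-\gamma\,(K_1*|a_k|)(x)+C\|\psi_k(t)\|_1 ,
\end{align*}
because $\mu$ and $\tilde\lambda_k$ stay within $C\delta_0$ of $\lambda_j^*$ and $\lambda_k^*$. With the same constant $C$, define
\[
B=\Theta+\sum_{k\ne j}\Big(Q_k+C\int_t^\infty\|\psi_k(t')\|_1\,dt'\Big).
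\]
Theorem~\ref{thm:BB} gives $0\le B\le C\delta_0$. For small $\delta_0$, estimates \eqref{eq:Theta} and \eqref{eq:m} give
\[
\ca PB\le-c(\Sigma+E)\le-c_1|m|
\]
in distributions, with $c_1>0$ independent of $\delta_0$.

\emph{Step 5: conclusion.} Fix $t_1>\hat t$ and let $\Lambda=\sup_{[\hat t,t_1]}\|Z(t)\|_\infty$. By \eqref{eq:scalar}, the bounded functions $\pm pZ+\Lambda B/c_1$ are subsolutions of $\ca P$ on $[\hat t,t_1]\times\R$. The maximum principle gives
\[
|pZ|\le C\|Z(\hat t)\|_\infty+C\delta_0\Lambda .
\]
This holds for every $j$. By \eqref{eq:p-close} it follows that $\Lambda\le C\|Z(\hat t)\|_\infty+C\delta_0\Lambda$, and the last term is absorbed.
\end{proof}

Let $DS_t(v_0)$ denote the solution operator of \eqref{eq:lin} on $L^2$.

\begin{corollary}\label{cor:adjoint}
Let $v_0\in\ca D_{\delta_0}$, $t\ge0$ and $\varphi\in C_c^\infty(\R;\R^n)$. Then $\phi=DS_t(v_0)^*\varphi\in L^2$ satisfies
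\[
\|\phi\|_\infty\le L\|\varphi\|_\infty,\qquad \TV(\phi)\le C\,\TV(\varphi).
\]
\end{corollary}

\begin{proof}
The first bound is dual to Theorem~\ref{thm:BB}(ii). If $Z$ is as in Lemma~\ref{lem:primitive}, then $Z_x$ solves \eqref{eq:lin}. Hence
\[
|\langle\phi,Z_x(0)\rangle|=|\langle\varphi,Z_x(t)\rangle|=|\langle\varphi_x,Z(t)\rangle|\le C\,\TV(\varphi)\|Z(0)\|_\infty .
\]
Taking the supremum over $Z(0)$ gives the second bound.
\end{proof}

\subsection{Evolution of the relative entropy}

\begin{lemma}\label{lem:entropy}
Let $\delta_0$ be small enough. Let $u$ be a model with control $g$, with values in $\ca D_{\delta_0}$, and with $u_x\in L^2((0,T)\times\R)$. Let $v(t)=S_{t-s}v(s)$, where $v(s)\in\ca D_{\delta_0}$ and $u(s)-v(s)\in L^2$. Put $z=u-v$. Then for $s\le t\le T$,
\begin{align}\label{eq:rel}
\ca H(u(t)|v(t))+c\nu\int_s^t\|z_x\|_2^2\le\ca H(u(s)|v(s))+C\int_s^t\Big(\|z\|_\infty^2\big(1+\nu\|v_x\|_2^2\big)+\frac{\|g\|_2^2}\nu\Big).
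\end{align}
The same inequality holds with $u_x$ in place of $v_x$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:BB}(i) we have $z\in C_tL^2$ and $v_x\in L^2_{t,x}$. Thus $u_t,v_t\in L^2_tH^{-1}$, and the chain rule applies:
\[
\frac{d}{dt}\ca H(u|v)=\langle\nabla\eta(u)-\nabla\eta(v),u_t\rangle-\langle M(v)z,v_t\rangle .
\]
Insert the two equations, integrate by parts and use the symmetry of $MA$. The result is
\begin{align*}
\frac{d}{dt}\ca H(u|v)={}&-\int M(v)v_x\cdot\big(f(u)-f(v)-A(v)z\big)dx-\nu\int z_x\cdot M(u)z_x\,dx\\
&-2\nu\int z_x\cdot\big(M(u)-M(v)\big)v_x\,dx-\nu\int v_x\cdot\big(M(u)-M(v)-DM(v)z\big)v_x\,dx\\
&+\int\big(M(u)z_x+(M(u)-M(v))v_x\big)\cdot\Phi(u)^{1/2}g\,dx .
\end{align*}
By Taylor's formula and Young's inequality, the right-hand side is at most
\[
-c\nu\|z_x\|_2^2+C\int|z|^2\big(|v_x|+\nu|v_x|^2\big)dx+C\nu^{-1}\|g\|_2^2 .
\]
Since $\|v_x\|_1\le1$, this proves \eqref{eq:rel}. For the last statement use $|v_x|^2\le2|u_x|^2+2|z_x|^2$. The term $C\nu\|z\|_\infty^2\|z_x\|_2^2$ is absorbed, because $\|z\|_\infty\le2L\delta_0$.
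\end{proof}

\subsection{The comparison argument}

The next proposition bounds the error in a single observable $\varphi$. Its right-hand side is quadratic in $\varphi$, which is what produces the square root in \eqref{eq:L1}.

\begin{prop}\label{prop:master}
If $\delta_*$ is small enough, then under the hypotheses of Theorem~\ref{thm:main} every $\varphi\in C_c^\infty(\R;\R^n)$ with $\TV(\varphi)\le\delta_*$ satisfies
\begin{align}\label{eq:master}
\langle\varphi,\rt(T)-\rho(T)\rangle\le C\Big(\ca I_\nu(\rt)+\|\varphi\|_2^2+\ell(T)\|\varphi\|_\infty^2\Big).
\end{align}
\end{prop}

\begin{proof}
Write $u=\rt$ and assume $\varphi\ne0$. Note that $\|\varphi\|_\infty\le\delta_*\le1$.

\emph{Step 1: regularization.} Let $u^\varepsilon=u*\chi_\varepsilon$ be a mollification in $x$. It takes values in $\ca D_{\delta_*}$, and it solves \eqref{eq:skeleton} with the current
\[
(\Phi(u)^{1/2}g)*\chi_\varepsilon+f(u)*\chi_\varepsilon-f(u^\varepsilon).
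\]
The bound on the total variation gives $\|u^\varepsilon-u\|_2+\|f(u)*\chi_\varepsilon-f(u^\varepsilon)\|_2\le C\sqrt\varepsilon$ at each time. So $\ca I_\nu(u^\varepsilon)\to\ca I_\nu(u)$. We may therefore assume that $u\in C([0,T];L^\infty)$ and that $u_x$ is bounded. Then $u_x\in L^2_{t,x}$.

By Theorem~\ref{thm:BB}(i), $\nu\|\rho_x(t)\|_2^2\le C(1+\sqrt{\nu/t})$. Lemma~\ref{lem:entropy} with $s=0$ and $v=\rho$ then gives
\begin{align}\label{eq:diss}
\nu\int_0^T\|u_x\|_2^2\,dt\le C\big(\ca I_\nu(u)+\ell(T)\big).
\end{align}

\emph{Step 2: the minimization.} For $s\in[0,T]$ define
\[
\ca F_s(v)=\langle\varphi,S_{T-s}v-\rho(T)\rangle,\qquad \ca W(s)=\inf_{v\in\ca D_{\delta_0}}\big\{\ca H(u(s)|v)+\ca F_s(v)\big\}.
\]
The function $\ca W$ is bounded, since $\ca F$ is bounded and $v=u(s)$ is allowed.

Suppose that $s_i\to s$, $v_i\in\ca D_{\delta_0}$, and $\ca H(u(s_i)|v_i)$ is bounded. By Helly's theorem, a subsequence of $v_i$ converges almost everywhere to some $v$. Fatou's lemma gives $\ca H(u(s)|v)\le\liminf\ca H(u(s_i)|v_i)$ along this subsequence. In particular $v$ and all the $v_i$ equal $\rho_0(-\infty)$ at $-\infty$, so $v\in\ca D_{\delta_0}$. Also $\ca F_{s_i}(v_i)\to\ca F_s(v)$, by (P1) in the Appendix. It follows that the infimum is attained and that $\ca W$ is lower semicontinuous.

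\emph{Step 3: the constraint is not active.} Let $\tilde v$ be a minimizer at time $s$, and let $\phi=DS_{T-s}(\tilde v)^*\varphi$. Define
\[
\bar v=u(s)-\Phi(\tilde v)\phi .
\]
By Corollary~\ref{cor:adjoint}, $\phi\in L^2\cap BV$, so $\phi$ vanishes at $-\infty$. The same corollary gives
\[
\TV(\Phi(\tilde v)\phi)\le C\big(\TV(\phi)+\|\phi\|_\infty\big)\le C_1\delta_* .
\]
We now fix $\delta_*\le\delta_0/(L(1+C_1))$. Then $\bar v\in\ca D_{\delta_0/L}$.

Put $h=\bar v-\tilde v\in L^2$. By convexity, $\tilde v+\varepsilon h\in\ca D_{\delta_0}$ for $\varepsilon\in[0,1]$. The derivative of the functional at $\varepsilon=0$ exists by (P2) and is nonnegative, so
\[
0\le\big\langle\phi-M(\tilde v)(u(s)-\tilde v),\,h\big\rangle=-\langle M(\tilde v)h,h\rangle .
\]
Thus $h=0$. We have shown that
\begin{align}\label{eq:EL}
\tilde v\in\ca D_{\delta_0/L},\qquad u(s)-\tilde v=\Phi(\tilde v)\phi,\qquad \|u(s)-\tilde v\|_\infty\le C_2\|\varphi\|_\infty .
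\end{align}

\emph{Step 4: growth of $\ca W$.} Let $s<T$ and $v(t)=S_{t-s}\tilde v$. By \eqref{eq:EL} we have $v(t)\in\ca D_{\delta_0}$, and the semigroup property gives $\ca F_t(v(t))=\ca F_s(\tilde v)$. Using $v(t)$ as a competitor at time $t$, we get
\[
\ca W(t)-\ca W(s)\le\ca H(u(t)|v(t))-\ca H(u(s)|\tilde v).
\]
As $t\downarrow s$, Duhamel's formula gives $v(t)=e^{\nu(t-s)\partial_{xx}}\tilde v+o(1)$ in $L^\infty$. By Step 1, also $u(t)=e^{\nu(t-s)\partial_{xx}}u(s)+o(1)$ in $L^\infty$. Hence \eqref{eq:EL} implies $\|u(t)-v(t)\|_\infty\le2C_2\|\varphi\|_\infty$ for $t$ in a right neighborhood of $s$. For such $t$, the second form of Lemma~\ref{lem:entropy} yields
\begin{align}\label{eq:local}
\ca W(t)\le\ca W(s)+\int_s^t\beta,\qquad \beta=C\|\varphi\|_\infty^2\big(1+\nu\|u_x\|_2^2\big)+C\nu^{-1}\|g\|_2^2 .
\end{align}
The function $\beta\in L^1(0,T)$ does not depend on $s$.

The set of $s$ with $\ca W(s)\le\ca W(0)+\int_0^s\beta$ contains $0$, and it is closed by lower semicontinuity. By \eqref{eq:local}, its largest element is $T$. With \eqref{eq:diss} we conclude that
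\begin{align}\label{eq:W}
\ca W(T)\le\ca W(0)+C\big(\ca I_\nu(u)+\ell(T)\|\varphi\|_\infty^2\big).
\end{align}

\emph{Step 5: the endpoints.} The competitor $v=\rho_0$ gives $\ca W(0)\le\ca I_0(u)$. At time $T$, write $z=u(T)-v$. Then
\[
\ca W(T)\ge\langle\varphi,u(T)-\rho(T)\rangle+\inf_{z\in L^2}\big\{c\|z\|_2^2-\langle\varphi,z\rangle\big\}\geq\langle\varphi,u(T)-\rho(T)\rangle-C\|\varphi\|_2^2 .
\]
Inserting both bounds in \eqref{eq:W} proves \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $t=0$ is immediate. Restricting the model to $[0,t]$, we may assume $t=T$. Write $\xi$ for $\xi(T)$, so that $\xi\in L^2$, $|\xi|\le1$ and $\TV(\xi)\le2L\delta_*$. Let $Y<\infty$ be the left-hand side of \eqref{eq:huber}.

Let $\Pi_\alpha$ be the nearest-point projection of $\R^n$ onto the ball of radius $\alpha$ about $0$. Put $\varphi=\kappa\,\Pi_\alpha(\xi)$ with $0<\kappa\le1/(4L)$. As $\Pi_\alpha$ is $1$-Lipschitz, $\TV(\varphi)\le\delta_*/2$. Cutting off and mollifying, we see that \eqref{eq:master} holds for this $\varphi$. Now
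\[
\langle\varphi,\xi\rangle=\kappa Y,\qquad\|\varphi\|_2^2\le\kappa^2Y,\qquad\|\varphi\|_\infty\le\alpha .
\]
Choosing $\kappa$ so that also $C\kappa\le1/2$ gives \eqref{eq:huber}.

Since $\alpha|\xi|\le\min\{|\xi|^2,\alpha|\xi|\}+\alpha^2$, we obtain
\[
\|\xi\|_{L^1(J)}\le C\alpha^{-1}\ca I_\nu+C\alpha(|J|+\ell(T)).
\]
Optimizing in $\alpha$ gives \eqref{eq:L1}. For $\alpha\le1$ we have $\alpha|\xi|^2\le\min\{|\xi|^2,\alpha|\xi|\}$, so $\|\xi\|_2^2\le C(\alpha^{-1}\ca I_\nu+\alpha\ell(T))$. Optimizing over $\alpha\in(0,1]$ gives \eqref{eq:ent}.
\end{proof}

\subsection{The inviscid limit}

Let $\bar\rho(t)=\lim_{\nu\to0}S_t\rho_0$ be the vanishing viscosity solution of $\partial_t\bar\rho+\partial_xf(\bar\rho)=0$.

\begin{corollary}\label{cor:inviscid}
Fix $\rho_0$ and $T$. Let $\rt_\nu$ be models as in Theorem~\ref{thm:main} with $\ca I_\nu(\rt_\nu)\to0$ as $\nu\to0$. Then $\rt_\nu(t)\to\bar\rho(t)$ in $L^1_{\mathrm{loc}}$ for every $t\le T$. If all fields are genuinely nonlinear, then for small $\delta_*$ and $\nu$ every model as in Theorem~\ref{thm:main} satisfies
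\[
\|\rt(t)-\bar\rho(t)\|_{L^1(J)}\le C\sqrt{(|J|+\ell(t))\,\ca I_\nu(\rt)}+C(1+t)\sqrt\nu\,|\log\nu| .
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:L1} with Theorem~\ref{thm:BB}(iv).
\end{proof}

\section{Optimality of the estimate}\label{sec:opt}

\subsection{The exponent and the viscosity weight}

Both are already sharp for Burgers' equation with the mixing entropy and $u^*=1/2$. The sharpness of the weight goes back to \cite{BBMN}.

\begin{prop}
In this case, with $T=1$, there are two families of data and models with $\nu\to0$ that satisfy the hypotheses of Theorem~\ref{thm:main} and have the following properties.
\begin{enumerate}
\item[(i)] In the first, $\ca I_\nu\to0$, and both $\|\xi(1)\|_{L^1(-1,1)}$ and $\ca H(\rt(1)|\rho(1))$ are at least $c\,\ca I_\nu^{1/2}>0$.
\item[(ii)] In the second, $\ca I_0+\Idyn\le C\nu$ and $\|\xi(1)\|_{L^1(-1,1)}\ge c$.
\end{enumerate}
\end{prop}

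\begin{proof}
In the variable $y=\rho-1/2$ the equation is $y_t-(y^2)_x=\nu y_{xx}$. Fix a small $\kappa>0$.

(i) Take $y_0=\kappa\mathbf 1_{x>0}$. Let the model be the exact solution with datum $y_0+a\mathbf 1_{(0,1)}$, where $0<a\le\kappa$. Then $\ca I_\nu\le Ca^2$. As $\nu\to0$, the two shocks move with speeds $-\kappa$ and $-\kappa-a$. At time $1$ the limiting error is therefore $\kappa+a$ on an interval of length $a$. Choose $\nu$ small depending on $a$, and let $a\to0$.

(ii) Take $y_0=-\kappa\mathbf 1_{x>0}$. The solution converges to a rarefaction wave. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The model $y=-\kappa\chi((x-\kappa t)/\nu)$ converges to a jump. Its current $\kappa y+y^2+\nu y_x$ is bounded and supported in a strip of width $\nu$, so $\ca I_0+\Idyn\le C\nu$.
\end{proof}

By (ii), the weight $\nu^{-1}$ cannot be replaced by any $o(\nu^{-1})$. In particular, the unweighted sum $\ca I_0+\Idyn$ does not bound the error uniformly in $\nu$.

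\subsection{The bound on the total variation}

\begin{theorem}\label{thm:counter}
There is a smooth $3\times3$ system satisfying (H1) and (H2) with the following property. For every $\delta>0$ there exist a Riemann datum $\rho_0\in\ca D_\delta$ and smooth models $\rt_\nu$ on $[0,1]\times\R$ such that
\[
\sup_{t,x}|\rt_\nu-u^*|\le\delta,\qquad \ca I_\nu(\rt_\nu)\le C_\delta\sqrt\nu,\qquad\liminf_{\nu\to0}\|\rt_\nu(1)-S_1\rho_0\|_{L^1(-1,1)}>0 .
\]
\end{theorem}

We first build an exact solution of gas dynamics in which a contact layer carries a trapped sound wave. The sound wave keeps the state away from one point of the contact curve. We then change the flux near that point. This makes the contact discontinuity inadmissible and leaves the layer untouched.

\begin{proof}
\emph{Step 1: the unperturbed system.} Near $u^*=(0,0,1)$ let
\[
\sigma(u)=\log\big(u_3-\tfrac12u_2^2\big)-\log\big(1+\tfrac12u_1^2\big),\quad P=-e^\sigma u_1,\quad f_0=(-u_2,\,P,\,Pu_2),\quad\eta=-\sigma .
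\]
These are the Euler equations in Lagrangian coordinates, with internal energy $e^\sigma(1+u_1^2/2)$. The gradient $\nabla\sigma$ is parallel to $(P,-u_2,1)$. Hence $D\eta\,Df_0=0$, and $\eta$ is an entropy with zero flux. The eigenvalues of $Df_0(u^*)$ are $-1,0,1$, and
\begin{align}\label{eq:axis}
f_0(0,0,y)=0,\qquad M(0,0,y)=\operatorname{diag}(1,y^{-1},y^{-2}).
\end{align}
Suppose that functions $s(x)$ and $U(x)$ satisfy
\begin{align}\label{eq:SL}
(e^sU')'+U=0 .
\end{align}
For a small constant $a>0$, define $\ca U=(u_1,u_2,u_3)$ by
\begin{align}\label{eq:wave}
u_1=aU'(x)\sin t,\qquad u_2=aU(x)\cos t,\qquad u_3=\tfrac12u_2^2+e^{s(x)}\big(1+\tfrac12u_1^2\big).
\end{align}
Then $\sigma(\ca U)=s$, $\partial_tu_1=\partial_xu_2$ and $\partial_tu_2=-\partial_xP$. Moreover $\partial_tu_3=u_2\partial_tu_2-P\partial_tu_1=-\partial_x(Pu_2)$. So $\partial_t\ca U+\partial_xf_0(\ca U)=0$ holds exactly.

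\emph{Step 2: a trapped mode.} Fix a small $b>0$. Let $\zeta$ be smooth, odd and nondecreasing, vanishing only at $0$, and equal to $1$ on $[1,\infty)$. Let $\chi\colon\R\to[0,1]$ be smooth, with $|\chi'|\le2$, equal to $0$ for $|\omega|\le8/b$ and to $1$ for $|\omega|\ge8/b+1$. As functions of a phase $\omega\in\R$, define
\begin{gather*}
s=3b+b\,\zeta(\omega-\pi/4)-4\chi(\omega)\frac{\sin2\omega}{\omega},\\
\dot x=e^{s/2}\big(1+\tfrac12\dot s\sin\omega\cos\omega\big),\qquad \dot R=-\tfrac12\dot s\,R\sin^2\omega,\qquad x(0)=0,\quad R(0)=1 ,
\end{gather*}
where a dot denotes $d/d\omega$. We have $b<s<5b$ and $|\dot s|\le Cb$. Thus $1/2\le\dot x\le2$, and we may use $x$ as the variable. For $U=R\cos\omega$, differentiation gives
\[
\dot U=-e^{-s/2}R\sin\omega\;\dot x,\qquad\frac{d}{d\omega}\big(e^{s/2}R\sin\omega\big)=R\cos\omega\;\dot x .
\]
These two identities say that $e^sU'=-e^{s/2}R\sin\omega$ and that \eqref{eq:SL} holds.

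For large $|\omega|$ we have $\dot s=-8\cos(2\omega)/\omega+O(\omega^{-2})$, and hence
\[
\frac{\dot R}R=\frac{-1+2\cos2\omega-\cos4\omega}{\omega}+O(\omega^{-2}).
\]
Therefore $R=O(1/|\omega|)$ at both ends. Choose $a$ so small that $|u_1|,|u_2|\le b$ in \eqref{eq:wave}, and put
\[
u^-=(0,0,e^{2b}),\qquad u^0=(0,0,e^{3b}),\qquad u^+=(0,0,e^{4b}).
\]
Then $|\ca U-u^*|\le Cb$, and for all $t$,
\begin{align}\label{eq:decay}
|\ca U(t,x)-u^\pm|+|\partial_x\ca U(t,x)|\le\frac{C_b}{1+|x|}\qquad\text{for }\pm x\ge0 .
\end{align}

The equality $s=3b$ holds only at $\omega=\pi/4$. At that point $U\ne0$ and $U'\ne0$, so $(u_1,u_2)$ never vanishes there. Thus $\ca U$ omits the value $u^0$. By \eqref{eq:decay} and periodicity in $t$, it stays at a positive distance from $u^0$.

\emph{Step 3: the perturbed flux.} Apply Step 2 with $b_m=6^{-m}$ for all large $m$. This gives solutions $\ca U_m$ and states $u_m^\pm,u_m^0$. Let $G_m\ge0$ be a nonzero smooth function, radial about $u_m^0$, with $\|G_m\|_{C^m}\le2^{-m}$. We choose its support in a ball that lies in $\{2b_m<\sigma<4b_m\}$ and avoids the range of $\ca U_m$. The intervals $(b_m,5b_m)$ are disjoint, so this ball avoids the range of every $\ca U_{m'}$.

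The sum $G=\sum_mG_m$ is smooth, and all its derivatives vanish at $u^*$. Set
\[
f=f_0+\Phi\nabla G .
\]
Then $Df(u^*)=Df_0(u^*)$, so (H1) holds near $u^*$. Since $M\Phi$ is the identity, $\nabla\eta\cdot\Phi\nabla G-G$ is an entropy flux for $\eta$, so (H2) holds as well. Each $\ca U_m$ solves $\partial_t\ca U_m+\partial_xf(\ca U_m)=0$, because $f=f_0$ on its range.

\emph{Step 4: cost and error.} Given $\delta$, fix $m$ large. Let $\rho_0=u_m^\pm$ for $\pm x>0$, and put
\[
\rt_\nu(t,x)=\ca U_m\big(t/\sqrt\nu,\,x/\sqrt\nu\big).
\]
This is a model with $\Phi^{1/2}g=\nu\partial_x\rt_\nu$. By \eqref{eq:decay}, at every time
\[
\|\rt_\nu(t)-\rho_0\|_2^2+\nu\|\partial_x\rt_\nu(t)\|_2^2\le C_\delta\sqrt\nu .
\]
Hence $\ca I_\nu(\rt_\nu)\le C_\delta\sqrt\nu$, and $\rt_\nu(1)\to\rho_0$ in $L^1_{\mathrm{loc}}$.

By \eqref{eq:axis} and the radial symmetry of the bumps,
\[
f(0,0,y)=(0,0,F(y)),\qquad F(y)=y^2\,\partial_3G(0,0,y).
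\]
So $S_t\rho_0=(0,0,y)$, where $y$ solves the scalar equation $y_t+F(y)_x=\nu y_{xx}$. As $\nu\to0$, $y$ converges to the self-similar entropy solution of the Riemann problem with states $e^{2b_m}<e^{4b_m}$ \cite{Kru}.

The function $F$ vanishes at both states. By Oleinik's chord condition, the stationary jump is the entropy solution only if $F\ge0$ between them. But $F<0$ at points where $G_m(0,0,\cdot)$ has negative derivative. The limit at time $1$ therefore differs from $\rho_0$. For large $m$ we have $|F'|<1$ between the two states, so the difference is supported in $(-1,1)$.
\end{proof}

\section{Conclusions}

For strictly hyperbolic systems with a convex entropy, the THINN loss and the total variation of the network together certify its accuracy. The certificate is uniform in the viscosity, has the optimal exponent, and needs no knowledge of the shocks. The check on the total variation cannot be omitted in general: with three conserved quantities, a path of small amplitude can have vanishing cost and still select the wrong weak solution.

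The analysis is confined to the setting of \cite{BB}, namely the real line, the identity viscosity matrix and small total variation. It concerns the exact value of the loss, and does not address quadrature errors or the convergence of training.

\appendix
\section{Appendix}

We collect the known facts about the semigroup $S_t$ of \eqref{eq:pde} that were used above.

\subsection{Estimates uniform in the viscosity}

\begin{theorem}[\cite{BB,BY}]\label{thm:BB}
Assume (H1). There are constants $L\geq1$ and $C$ such that, for all sufficiently small $\delta$, all $\nu>0$ and all $v_0\in\ca D_\delta$, the solution $v(t)=S_tv_0$ is global, is smooth for $t>0$, and has the following properties.
\begin{enumerate}
\item[(i)] We have $v(t)\in\ca D_{L\delta}$ and
\[
\nu\|v_x(t)\|_\infty\le C\big(\delta^2+\delta\sqrt{\nu/t}\big),\qquad \|v(t)-v(s)\|_1\le C\big(|t-s|+\sqrt{\nu|t-s|}\big).
\]
\item[(ii)] Solutions of \eqref{eq:lin} satisfy $\|h(t)\|_1\le L\|h(0)\|_1$.
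\item[(iii)] Let $\nu=1$. There is a time $\hat t\in[c\delta^{-2},C\delta^{-2}]$ such that for $t\ge\hat t$,
\begin{align}\label{eq:components}
v_x=\sum_{k=1}^na_k\tilde r_k,\qquad\partial_ta_k+\partial_x(\tilde\lambda_ka_k)-\partial_{xx}a_k=\psi_k .
\end{align}
The scalars $a_k,\tilde\lambda_k,\psi_k$ and the vectors $\tilde r_k$ satisfy
\[
|a_k|\le C|v_x|,\qquad|\tilde r_k-r_k(v)|+|\tilde\lambda_k-\lambda_k(v)|\le C|a_k|,\qquad\int_{\hat t}^\infty\|\psi_k(t)\|_1\,dt\le C\delta .
\]
\item[(iv)] As $\nu\to0$, $v(t)$ converges in $L^1_{\mathrm{loc}}$ to a weak solution $\bar v(t)$ of the inviscid system. If all fields are genuinely nonlinear, then $\|v(t)-\bar v(t)\|_1\le C(1+t)\sqrt\nu\,|\log\nu|$ for small $\nu$.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~1, Proposition~2.1 and Corollary~2.2 of \cite{BB}. Part (ii) is the linearized estimate of Section~11 there. Part (iii) is the decomposition into viscous traveling waves of Sections~3--6, with the bound on the sources proved in Section~10. Our $a_k$ and $\psi_k$ are called $v_k$ and $\phi_k$ in that paper. The generalized eigenvectors and eigenvalues are smooth functions that reduce to $r_k(v)$ and $\lambda_k(v)$ when $a_k=0$. The convergence in (iv) is part of Theorem~1 of \cite{BB}, and the rate is the main theorem of \cite{BY}.

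\subsection{Facts at fixed viscosity}

The following facts are used only qualitatively, with $\nu$ and $T$ fixed.
\begin{enumerate}
\item[(P1)] The map $(t,v_0)\mapsto S_tv_0$ is continuous on $[0,T]\times\ca D_{\delta_0}$ for $L^1_{\mathrm{loc}}$ convergence.
\item[(P2)] The operator $DS_t(v_0)$ is bounded on $L^2$. If $v_0,v_0+h\in\ca D_{\delta_0}$ and $h\in L^2$, then $\varepsilon^{-1}(S_t(v_0+\varepsilon h)-S_tv_0)\to DS_t(v_0)h$ in $L^2$ as $\varepsilon\downarrow0$.
\end{enumerate}
Both follow from the formula
\[
v(t)=e^{\nu t\partial_{xx}}v_0-\int_0^t\partial_xe^{\nu(t-s)\partial_{xx}}f(v(s))\,ds
\]
and Gronwall's lemma for the kernel $(t-s)^{-1/2}$. These show that $S_t$ is Lipschitz for the norms of $L^1(e^{-|x|}dx)$, $L^2$ and $L^\infty$, and that $DS_t(v_0)$ is bounded in the same norms. The first norm, with the time continuity in Theorem~\ref{thm:BB}(i), gives (P1). The other two show that the Taylor remainder of $f$ is $O(\varepsilon^2)$ in $L^2$, which gives (P2).

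\end{document}
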